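# Sharp Limits of Causal Discovery from a Fixed Number of Experiments on Graphs with Few Triangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghassami, Salehkaleybar and Kiyavash asked how much of a causal structure can be learned from $m$ non-adaptive single-variable experiments. They consider graphs with $n$ vertices and $t=o(n)$ triangles, and treat them as trees. We determine the worst-case answer for this class and show that it differs from the answer for trees. If $m\ll t^{1/3}$, every design can leave almost all edges unoriented. If $t^{1/3}\ll m\ll t$ and $n$ is large, the optimal design leaves $(\kappa+o(1))\,n\sqrt t/m^{3/2}$ edges unoriented in the worst case, where $\kappa=18\sqrt{10}/125$. If $m\gg t$, the tree value $n/(m+1)$ is recovered. The lower bounds come from explicit graphs, and we give designs that match them, including the constants. The Bayesian setting is easier: a loss of $O(n/m+t)$ is achievable for every prior.

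## 1. Introduction

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence. The edges that remain undirected form chordal components, and orienting them requires experiments. Ghassami et al. (2017) study an experimenter who can afford $m$ experiments on such a component. Each experiment randomizes one variable, and all are chosen in advance. The loss is the number of edges whose direction stays unknown.

On a tree of order $n$, their ProBal algorithm has loss $O(n\,m^{-0.58})$ in both the minimax and the Bayesian setting. To go beyond trees, they assume that the number $t$ of triangles is $o(n)$. They contract each cluster of triangles, called a cyst, to one vertex. They then argue that an intervention on a whole cyst can be counted as one experiment without changing the scaling. This raises two questions:

1. Do the guarantees for trees extend to graphs with few triangles when every experiment is counted?
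2. What is the best guarantee that any design can offer on these graphs?

A simple example answers the first question. Attach paths of equal length to the vertices of a clique of size $n^{1/4}$. The graph has $O(n^{3/4})$ triangles, and after contraction one experiment orients almost all of it. But any $o(n^{1/4})$ actual experiments leave $(1-o(1))n$ edges unoriented in the worst case. This paper is about the second question.

**Contributions.** Let $W(n,t,m)$ be the largest minimax loss of a connected chordal graph with $n$ vertices and at most $t$ triangles. Put
$$\kappa=\frac{18\sqrt{10}}{125}\approx0.455 .$$
For $t,m=o(n)$, our main result (Theorem 2) gives the following asymptotic values.

| Budget | $W(n,t,m)$, up to a factor $1+o(1)$ |
|---|---|
| $m\ll t^{1/3}$ | $n$ |
| $t^{1/3}\ll m\ll t$ | $\max_{0\le s\le t}\{\kappa n\sqrt s/m^{3/2}+t-s\}$ |
| $m\gg t$ | $n/(m+1)$ |

The middle entry equals $\kappa n\sqrt t/m^{3/2}$ once $n\ge5\sqrt{tm^3}$. Thus, for tree-like behavior, the number of triangles must be compared with the budget, and being $o(n)$ is not enough.

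We also give non-asymptotic bounds (Theorem 1) and the sharp value $n\Delta/(4m)$ for graphs of large maximum degree $\Delta$ (Theorem 3). Finally, we show that the Bayesian loss is at most $12n/m+t$ for every prior (Theorem 4). The two settings, which have the same worst-case rate on trees, are therefore separated by a factor of order $\sqrt{t/m}$.

The main tool is Proposition 1. It says that $O(k)$ interventions reduce the problem on any chordal graph to a problem about single weighted cliques, with an error of $n/k$.

**Related Work.** The number of experiments needed for complete identification is studied by Eberhardt et al. (2005) and Shanmugam et al. (2015), among others. For a fixed budget, Ghassami et al. (2018) approximate the best average number of oriented edges within $1-1/e$. Ghassami et al. (2019) solve the minimax problem on trees exactly. These results compare a design with the optimum, whereas we ask how large the optimum can be.

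The closest bounds come from separators. Choo and Shiragur (2023) cut a tree into pieces of order about $n/(m+1)$ with $m$ interventions, and treat chordal graphs through their clique trees. Intervening on whole separating cliques (see also Gilbert et al., 1984) leaves pieces of order $O(n\omega/m)$, where $\omega$ is the clique number. In terms of $t\ge1$, this is $O(nt^{1/3}/m)$. We improve this by a factor of order $(m^3/t)^{1/6}$ and show that no further improvement is possible.

Cliques are a known obstacle for deterministic designs (Shanmugam et al., 2015; Zhang et al., 2021). Shiragur et al. (2023) overcome them adaptively by sampling from a central clique, and our Bayesian design is a non-adaptive relative of that idea. The additive term $t$ comes from covered edges (Chickering, 1995). We use the induced-path convexity of Farber and Jamison (1986); see Cardinal et al. (2018) for optimization over such convex sets. The rounding in Proposition 2 is the standard method of sampling and alteration, used in a similar way by Calinescu et al. (2011).

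## 2. Model Description

### 2.1 Preliminaries

Throughout, $G=(V,E)$ is a connected chordal graph of order $n$. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ that have a neighbor in $C$. We write $x_+=\max\{x,0\}$, and $f\sim g$ if $f/g\to1$.

**Definition 1.** A *moral orientation* of $G$ is an acyclic orientation in which the parents of every vertex form a clique. Each vertex counts as its own ancestor.

The moral orientations form the Markov equivalence class represented by $G$. We use two standard facts about chordal graphs (Blair and Peyton, 1993):

- Every vertex is a source in some moral orientation.
- There is a *clique tree* $\mathcal T$. Its nodes are the maximal cliques, and those containing a given vertex form a subtree. Hence the cliques meeting a connected vertex set also form a subtree.

**Definition 2.** A set $U\subseteq V$ is *convex* if it contains every induced path whose ends lie in $U$.

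The next two lemmas are standard.

**Lemma 1.** (a) A set that is closed under taking ancestors in a moral orientation is convex.

(b) A nonempty convex set $U$ is connected, and $N(C)$ is a clique for every component $C$ of $G-U$.

*Proof.* (a) On an induced path, two consecutive edges never both point to their common vertex. So every vertex of the path is an ancestor of one of its ends.

(b) Shortest paths are induced, so $U$ is connected. Two nonadjacent vertices of $N(C)\subseteq U$ would be joined by an induced path with interior in $C$. ∎

**Lemma 2.** Let a tree have nonnegative node weights with sum $n$, and let $k\ge0$ be an integer. One can delete at most $k$ nodes so that every remaining component has weight at most $n/(k+1)$.

*Proof.* Root the tree. Repeatedly select a deepest node whose remaining subtree weighs more than $n/(k+1)$, and discard that subtree. This can happen at most $k$ times. Delete the selected nodes. ∎

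We will apply Lemma 2 to $\mathcal T$, with each vertex of $G$ giving unit weight to one clique that contains it. Let $\Sigma_k$ be the set of selected nodes. Take any $\Sigma\supseteq\Sigma_k$, and let $X$ be the union of the cliques in $\Sigma$.

A vertex outside $X$ has all its cliques in one component of $\mathcal T-\Sigma$. The vertices belonging to the same component form a *region*. Each region has at most $n/(k+1)$ vertices, and no edge joins two different regions.

### 2.2 Problem Definition

A *design* is a set $I\subseteq V$ of variables, each randomized in its own experiment. If the true DAG is $D$, the experiments reveal the directions of the edges incident with $I$. An edge is *unresolved* if it is reversed in some moral orientation that agrees with $D$ on all revealed edges. These are the undirected edges of the interventional essential graph (Hauser and Bühlmann, 2012).

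Let $l(I,D)$ be the number of unresolved edges. We study
$$W(n,t,m)=\max_G\ \min_{|I|\le m}\ \max_D\ l(I,D),$$
$$B(n,t,m)=\max_G\ \max_P\ \min_{|I|\le m}\ \mathbb E_{D\sim P}\,l(I,D).$$
Here $G$ ranges over connected chordal graphs with $n$ vertices and at most $t$ triangles, and $P$ ranges over priors on the moral orientations of $G$. As in Ghassami et al. (2017), a design is a fixed set.

**Definition 3.** The *residue* $R=R(I,D)$ is the set of vertices that have no ancestor in $I$.

On a tree, the residue is the component of $G-I$ containing the root, or is empty if the root is in $I$. Its size is the quantity bounded in the analysis of ProBal.

**Lemma 3.** (a) The residue is convex and disjoint from $I$, and every edge inside it is unresolved.

(b) If $d_y$ is the number of parents of $y$ and $G$ has at most $t$ triangles, then
$$l(I,D)\le|R|+\sum_{y\notin I}(d_y-1)_+\le|R|+t .$$

*Proof.* (a) The residue avoids $I$ and is closed under taking ancestors, so it is convex. Given an edge $u\to v$ inside $R$, reorient $G[R]$ morally with $v$ as a source. Every edge between $R$ and $V\setminus R$ points out of $R$, so the result is a moral orientation of $G$. It reverses $uv$ and changes no edge incident with $I$.

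(b) Count unresolved edges by their head $y$. There are none if $y\in I$, and at most $1+(d_y-1)_+$ if $y\in R$.

For any other $y$, take a shortest directed path from $I$ to $y$. This path is induced and its first edge is revealed, so morality forces the directions of all its edges. Hence at most $d_y-1$ edges into $y$ are unresolved.

Finally, $(d_y-1)_+\le\binom{d_y}2$, which is the number of triangles whose last vertex is $y$. ∎

## 3. Limits on the Optimal Solution

All our examples, other than the path, belong to one family.

**Definition 4.** Let $j\ge1$, $c\ge2$ and $q\ge0$ be integers with $jc+2q\le n$. The graph $H(j,c,q)$ is built as follows.

1. Take $j$ disjoint cliques of size $c$. Join consecutive cliques by single edges, no two of which share an end.
2. Attach $q$ *extra triangles* to one clique vertex, each with two new vertices.
3. Use the remaining vertices to attach a path to each of the $jc$ clique vertices, with lengths as equal as possible.

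A clique vertex together with its path is called a *tail*. The graph is connected and chordal, and has $j\binom c3+q$ triangles. If $q=0$, its maximum degree is at most $c+1$.

**Lemma 4.** For every design $I$ of size at most $m$ on $H(j,c,q)$, some moral orientation $D$ satisfies
$$l(I,D)\ge\left(\Big(c-\frac mj\Big)\Big\lfloor\frac{n-2q}{jc}\Big\rfloor-1\right)_++(q-m)_+ .$$

*Proof.* In one of the $j$ cliques, at most $m/j$ tails meet $I$. Order this clique so that the vertices of the untouched tails come first. Orient all paths and joining edges away from this clique. Order every other clique, and every extra triangle, starting from its vertex nearest to this clique. The resulting orientation is moral.

The untouched tails of the chosen clique form a connected subset of the residue with at least $(c-m/j)\lfloor(n-2q)/(jc)\rfloor$ vertices. Lemma 3(a) gives the first term.

In at least $q-m$ extra triangles, neither new vertex is in $I$. The edge between these two vertices can be reversed on its own, which gives the second term. ∎

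**Theorem 1.** Let $1\le m\le n/4$ and $0\le t\le n/4$, and put
$$\Phi=\min\left\{n,\ \frac nm\Big(1+\sqrt{t/m}\Big)\right\}.$$
Then
$$\max\{\Phi/23-1,\ t-m\}\le W(n,t,m)\le7\Phi+t .$$
If $m\ge3t$, then also $W(n,t,m)\le n/(m-3t+1)$.

*Proof.* The graph $H(1,2,t)$ gives the lower bound $t-m$. For the other lower bound, take $H(j,c,0)$ with
$$c=\min\big\{2m,\ 2+\lfloor\sqrt{t/(2m)}\rfloor\big\},\qquad j=\lceil2m/c\rceil .$$
Then $m/j\le c/2$ and $jc\le4m$. The number of triangles is
$$\frac{jc(c-1)(c-2)}6\le\frac{4m}3(c-2)^2\le t .$$
By Lemma 4, the loss is at least
$$\frac c2\Big\lfloor\frac n{4m}\Big\rfloor-1\ge\frac{cn}{16m}-1\ge\frac\Phi{23}-1 .$$

For the upper bound, first intervene on every vertex that lies in more than $6t/m$ triangles. There are at most $m/2$ of these. A clique of $b\ge2$ other vertices has $\binom{b-1}2\le6t/m$, so $b\le b_0:=2+\sqrt{12t/m}$.

Next, intervene on all remaining vertices of the cliques in $\Sigma_k$, where $k=\lfloor m/(2b_0)\rfloor$. This takes at most $m/2$ more experiments. The residue is connected, so it lies in one region. Hence $|R|\le\min\{n,2b_0n/m\}\le7\Phi$, and Lemma 3(b) applies.

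If $m\ge3t$, intervene instead on every vertex that lies in a triangle. The edges between the other vertices are bridges, so they belong to every spanning tree. Apply Lemma 2 to a spanning tree with unit weights and $k=m-3t$, and intervene on the selected vertices too. Then $|R|\le n/(m-3t+1)$. Every $y\notin I$ has $d_y\le1$, so $l(I,D)\le|R|$. ∎

**Corollary 1.** Let $t=o(n)$ and $1\le m\le n/4$. Then $W(n,t,m)=o(n)$ if and only if $m^3/(t+1)\to\infty$. Moreover, if $m\to\infty$ and $m\le t^{0.54}$, no algorithm can guarantee the ProBal bound $O(n\,m^{-0.58})$ on this class of graphs.

Both statements follow by evaluating $\Phi$.

## 4. Asymptotically Optimal Learning Algorithm

The design in Theorem 1 intervenes on whole cliques. To reach the exact constant, we must intervene on only part of each clique. The remaining graph may then stay connected, so separators no longer bound the residue. The next proposition bounds it using convexity.

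**Proposition 1.** For every integer $k\ge1$, there are sets $I_0,X\subseteq V$ with $|I_0|\le6k$, and a map $\pi:V\to X$, such that every convex set $U$ disjoint from $I_0$ satisfies the following:

(a) $U\cap X$ is a clique, possibly empty.

(b) All but at most $n/(k+1)$ vertices $y\in U$ have $\pi(y)\in U$.

*Proof.* **Construction.** Let $\mathcal S$ be the smallest subtree of $\mathcal T$ containing the nonempty set $\Sigma_k$. Let $\Sigma$ consist of $\Sigma_k$ and the nodes of degree at least three in $\mathcal S$. Then $|\Sigma|\le2k$. Each component of $\mathcal T-\Sigma$ has at most two neighbors in $\Sigma$, since otherwise it would contain a node of degree at least three in $\mathcal S$.

The tree $\mathcal S$ is a subdivision of a tree on $\Sigma$, whose edges we call *links*. Define $X$ and the regions from $\Sigma$ as in Section 2.1. Let $\pi(y)$ be a vertex of $X$ nearest to $y$.

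For each link $KK'$, fix a shortest path in $G$ from $K$ to $K'$, and put its ends in $I_0$. The path may be a single vertex.

If the path has interior vertices, we add one more vertex to $I_0$. In this case $K$ and $K'$ are disjoint and nonadjacent. Choose an inclusion-minimal set $S\subseteq V\setminus(K\cup K')$ that separates them, and add any $z\in S$.

By minimality, $z$ has neighbors in the components $Y\supseteq K$ and $Y'\supseteq K'$ of $G-S$. For $u\in K$ and $u'\in K'$, a shortest $u$–$u'$ path in $G[Y\cup\{z\}\cup Y']$ is induced and passes through $z$. So, for such a link,
$$\text{no convex set disjoint from } I_0 \text{ meets both } K \text{ and } K'. \tag{1}$$

If there are no links, let $I_0$ be one vertex of the only clique in $\Sigma$. In all cases $|I_0|\le6k$, and $I_0$ meets every clique in $\Sigma$.

**The region of a link.** Suppose that the path of $KK'$ has interior vertices. The cliques meeting its interior form a subtree, which lies in a component $\mathcal C$ of $\mathcal T-\{K,K'\}$.

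One of these cliques contains the first edge of the path, and hence its end $a\in K$. All cliques on the tree path from this clique to $K$ contain $a$, so none of them is $K'$. Thus $\mathcal C$ is adjacent to $K$, and likewise to $K'$.

It follows that $\mathcal C$ contains the nodes of $\mathcal T$ strictly between $K$ and $K'$. The component of $\mathcal T-\Sigma$ containing those nodes has no neighbors other than $K$ and $K'$, so it equals $\mathcal C$. The interior of the path therefore lies in the region of $\mathcal C$, which we call the region of the link. Different links have different regions.

**At most one link path meets $U$.** Let $U$ be a nonempty convex set disjoint from $I_0$. For $K\in\Sigma$, let $C_K$ be the component of $G-U$ containing the nonempty clique $K\setminus U$. Note that $U\cap K\subseteq N(C_K)$.

Say that $C_K$ *touches* a region if $N(C_K)$ meets it. By Lemma 1(b), $N(C_K)$ is a clique, so $C_K$ touches at most one region.

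Call a link *broken* if its path meets $U$. If $KK'$ is not broken, then $C_K=C_{K'}$. If it is broken, walk along its path from either end to the first vertex of $U$, which is an interior vertex. This shows that both $C_K$ and $C_{K'}$ touch the region of the link.

Deleting the broken links splits the tree on $\Sigma$ into groups, and $C_K$ is constant on each group. If two links were broken, some group would be incident with two broken links. Its component would then touch two regions. Hence at most one link is broken. Consequently, at most one region $F$ is touched by any of the components $C_K$.

**Proof of (a).** If no link is broken, all $C_K$ equal one component $C$. Then $U\cap X$ lies in the clique $N(C)$.

Suppose that $KK'$ is broken. By (1), we may assume that $U$ misses $K'$. The cliques meeting $U$ form a subtree. This subtree meets the component $\mathcal C$ between $K$ and $K'$, and avoids $K'$. Hence $U$ misses every clique in the group of $K'$, and $U\cap X$ lies in the clique $N(C_K)$.

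**Proof of (b).** Suppose that $y\in U$ and $\pi(y)\notin U$. Then $y\notin X$, and $\pi(y)\in C_K$ for some $K\in\Sigma$. On a shortest path from $\pi(y)$ to $y$, every vertex after the first lies in the region of $y$. The first vertex of $U$ on this path belongs to $N(C_K)$. So $C_K$ touches the region of $y$, which gives $y\in F$. Finally, $|F|\le n/(k+1)$. ∎

Proposition 1 lets us move the weight of each vertex $y$ to $\pi(y)$. It then remains to make every clique light. Let $\omega_v$ be the size of the largest clique containing $v$, and write $w(S)=\sum_{v\in S}w_v$.

> **Algorithm 1 (Project and Thin)**
>
> **Input:** $G$, a target $L>0$, and an accuracy $0<\eta\le1/4$.
>
> 1. Compute $I_0$ and $\pi$ from Proposition 1 with $k=\lceil n/(\eta L)\rceil$.
> 2. For each vertex $v$, set $w_v=|\pi^{-1}(v)|$ and $x_v=w_v\omega_v/L$.
> 3. Set $I_1=\{v:w_v>\eta^4L\}$ and $A=\{v\notin I_1:x_v>\eta\}$.
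> 4. Put each $v\in A$ in a set $Z$ independently with probability $\min\{1,1/x_v\}$.
> 5. Take a moral orientation $D_0$ that does not depend on $Z$. Let $Q_v$ consist of $v$ and its parents in $D_0$.
> 6. Set $I_2=\{v\in A: v\notin Z\text{ or }w(Q_v\cap Z)>(1+\eta)L\}$.
>
> **Output:** $I=I_0\cup I_1\cup I_2$.

All steps take polynomial time.

**Proposition 2.** The output of Algorithm 1 always satisfies $|R(I,D)|\le(1+3\eta)L$ for every moral orientation $D$. Moreover,
$$\mathbb E|I|\le\frac{7n}{\eta^4L}+6+\sum_{v\in A}\left[\Big(1-\frac1{x_v}\Big)_++\eta^2\right]. \tag{2}$$

*Proof.* By Proposition 1, $Q=R\cap X$ is a clique and $|R|\le\eta L+w(Q)$. The clique $Q$ is disjoint from $I$.

Each $v\in Q\setminus A$ has $w_v\le\eta L/\omega_v\le\eta L/|Q|$. Hence $w(Q\setminus A)\le\eta L$.

If $Q\cap A$ is nonempty, let $v$ be its last vertex in $D_0$. Since $Q$ avoids $I_2$, we have $Q\cap A\subseteq Q_v\cap Z$ and $w(Q_v\cap Z)\le(1+\eta)L$. This proves the first claim.

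For any $v$, the variable $w(Q_v\cap Z)$ is a sum of independent terms in $[0,\eta^4L]$. Its mean is at most $\sum_{u\in Q_v}L/\omega_u\le L$, so its variance is at most $\eta^4L^2$. By Chebyshev's inequality, it exceeds $(1+\eta)L$ with probability at most $\eta^2$.

The sum in (2) therefore bounds $\mathbb E|I_2|$. Also $|I_0|\le6n/(\eta L)+6$ and $|I_1|\le n/(\eta^4L)$. ∎

### 4.1 Analysis

**Theorem 2.** Let $n\to\infty$, with $t=o(n)$ and $1\le m=o(n)$.

(a) If $m^3=o(t)$, then $W(n,t,m)\sim n$.

(b) If $t=o(m^3)$ and $m=o(t)$, then, with $\alpha=\kappa n/m^{3/2}$,
$$W(n,t,m)\sim\Psi:=\max_{0\le s\le t}\{\alpha\sqrt s+t-s\}=\begin{cases}\alpha\sqrt t,&t\le\alpha^2/4,\\ t+\alpha^2/4,&t>\alpha^2/4.\end{cases}$$

(c) If $t=o(m)$, then $W(n,t,m)\sim n/(m+1)$.

*Proof.* (a) Lemma 3 gives $W\le n+t$. Lemma 4, applied to $H(1,\lfloor t^{1/3}\rfloor,0)$, gives $W\ge(1-o(1))n$.

(c) The upper bound is in Theorem 1. On a path, some component of $G-I$ has at least $(n-m)/(m+1)$ vertices. Placing the root there gives the lower bound.

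(b) The hypotheses imply $m\to\infty$. Since $\Psi\ge t$, both $m$ and $\sqrt{mt}$ are $o(\Psi)$.

*Lower bound.* Let $s$ be the larger of $\sqrt{mt}$ and the maximizer in the definition of $\Psi$. Then $s\le t$ for large $n$, $m=o(s)$, and $\alpha\sqrt s+t-s\ge\Psi-\sqrt{mt}$. Take
$$c=\Big\lfloor\sqrt{\frac{18s}{5m}}\Big\rfloor,\qquad j=\Big\lfloor\frac{5m}{3c}\Big\rfloor,\qquad q=\lfloor t-s\rfloor .$$
Here $c\to\infty$ and $c=o(m)$. Hence $jc\sim5m/3$, $m/j\sim3c/5$ and $jc+2q=o(n)$.

The graph $H(j,c,q)$ has at most $jc^3/6+q\le s+q\le t$ triangles. By Lemma 4, its minimax loss is at least
$$(1-o(1))\,\frac{2c}5\cdot\frac{3n}{5m}+t-s-m-2 .$$
Since $\frac6{25}\sqrt{18/5}=\kappa$, this is $(1-o(1))\Psi$.

*Upper bound.* Fix $\eta\in(0,1/4]$ and a graph $G$ in the class. Let $V^*=\{v:\omega_v\ge\eta^{-3}\}$. Let $s_0$ be the number of triangles that lie in a clique of size at least $\eta^{-3}$.

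Each $v\in V^*$ belongs to at least $\binom{\omega_v-1}2$ of these triangles, and $(\omega_v-1)(\omega_v-2)\ge(1-3\eta^3)\omega_v^2$. Therefore
$$\sum_{v\in V^*}\omega_v^2\le\frac{6s_0}{1-3\eta^3}\le6(1+\eta)s_0 . \tag{3}$$

No triangle through a vertex outside $V^*$ is counted by $s_0$. For $y\in V^*$ we have $d_y\le\omega_y\le\eta^3\omega_y^2$. So every moral orientation satisfies
$$\sum_y(d_y-1)_+\le\sum_{y\notin V^*}\binom{d_y}2+\eta^3\sum_{y\in V^*}\omega_y^2\le t-s_0+\eta t . \tag{4}$$

Put $s=\max\{s_0,\sqrt{mt}\}$, and run Algorithm 1 with $L=(1+\eta)^8\alpha\sqrt s$. We check that the budget suffices.

The function $(1-1/x)\,x^{-2/3}$ attains its maximum at $x=5/2$, with value
$$\beta=\tfrac35\big(\tfrac25\big)^{2/3}>\tfrac14 .$$
Note that $\kappa^2=6\beta^3$. For $v\in A$ we have $x_v>\eta$, so the term of $v$ in (2) is at most
$$(\beta+\eta)x_v^{2/3}\le(1+\eta)^4\beta\,x_v^{2/3}.$$

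Also $A\subseteq V^*$, because $x_v>\eta$ and $w_v\le\eta^4L$ on $A$. Hölder's inequality and (3) give
$$\sum_{v\in A}x_v^{2/3}=L^{-2/3}\sum_{v\in A}w_v^{2/3}(\omega_v^2)^{1/3}\le\Big(\frac nL\Big)^{2/3}\big(6(1+\eta)s\big)^{1/3}=\frac m{\beta(1+\eta)^5}.$$

The sum in (2) is thus at most $m/(1+\eta)$. The other terms are $o(m)$ uniformly in $G$, since $n/L\le(m/\kappa)(m/t)^{1/4}$. For large $n$, some outcome therefore has $|I|\le m$.

For this design, Lemma 3(b), Proposition 2 and (4) give
$$l(I,D)\le(1+3\eta)L+t-s_0+\eta t\le(1+3\eta)(1+\eta)^8\,\Psi+\sqrt{mt}+\eta\Psi$$
for every $D$. Let $n\to\infty$ and then $\eta\to0$. ∎

The approximation guarantees of Ghassami et al. (2017) concern graphs of bounded degree. On trees, a loss of $n/(m+1)$ is achievable whatever the degrees are. With triangles, the loss grows linearly in the degree.

**Theorem 3.** Suppose that $\Delta\to\infty$, $\Delta=o(m)$, and $m\Delta^2/3\le t=o(n\Delta/m)$. Among connected chordal graphs with $n$ vertices, at most $t$ triangles and maximum degree at most $\Delta$, the largest minimax loss is
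$$\Big(\frac14+o(1)\Big)\frac{n\Delta}m .$$

*Proof.* The hypotheses imply $m=o(n)$. For the lower bound, take $H(j,c,0)$ with $c=\Delta-1$ and $j=\lfloor2m/c\rfloor$. It has maximum degree at most $\Delta$ and at most $m\Delta^2/3$ triangles. Lemma 4 gives a loss of at least $(1-o(1))\frac c2\cdot\frac n{2m}$.

For the upper bound, run Algorithm 1 with $L=(1+\eta)^5n(\Delta+1)/(4m)$. We have $(1-1/x)_+\le x/4$ and $\omega_v\le\Delta+1$. So the sum in (2) is at most
$$\Big(\frac14+\eta\Big)\sum_{v\in A}x_v\le\frac{(1+4\eta)\,n(\Delta+1)}{4L}\le\frac m{1+\eta}.$$
The other terms are $o(m)$, since $n/L=O(m/\Delta)$. Hence some design of size at most $m$ has loss at most $(1+3\eta)L+t$. Let $n\to\infty$ and then $\eta\to0$. ∎

### 4.2 Bayesian Setting

In Lemma 4, the orientation is chosen after the design. The next theorem shows that this order is the source of the factor $\sqrt{t/m}$.

**Theorem 4.** For every $m\ge1$ and every $G$ with at most $t$ triangles, there is a random design of size at most $m$ such that $\mathbb E\,l(I,D)\le12n/m+t$ for every $D$. Moreover, for $m,t\le n/4$,
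$$\max\Big\{\frac n{4m},\ t-m\Big\}-1\le B(n,t,m)\le\frac{12n}m+t .$$

*Proof.* By Lemma 3(b), the first claim follows from $\mathbb E|R|\le12n/m$. This is trivial for $m\le12$.

Otherwise, apply Proposition 1 with $k=\lfloor m/9\rfloor$, and put $h=m-6k\ge m/3$. Draw vertices $y_0,\dots,y_h$ independently and uniformly, and let
$$I=I_0\cup\{\pi(y_1),\dots,\pi(y_h)\}.$$

Fix $D$. The set $Q=R(I_0,D)\cap X$ is a clique, so $D$ orders it linearly. It does not depend on the samples.

If $\pi(y_0)\in R(I,D)$, then $\pi(y_0)$ lies in $Q$ and strictly precedes every $\pi(y_i)\in Q$ with $i\ne0$. At most one of the $h+1$ indices has this property. By symmetry, the event has probability at most $1/(h+1)$. Proposition 1(b), applied to $R(I,D)$, now gives
$$\mathbb E|R(I,D)|\le\frac n{k+1}+\frac n{h+1}\le\frac{12n}m .$$
Averaging over a prior shows that some fixed design does as well for that prior.

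For the lower bound, take a path with a uniformly random root. The graph $G-I$ has at most $m+1$ components $C$. By the Cauchy–Schwarz inequality, the expected loss is at least
$$\frac1n\sum_C|C|(|C|-1)\ge\frac{(n-m)^2}{n(m+1)}-1\ge\frac n{4m}-1 .$$

Next, take $H(1,2,t)$. In any moral orientation, the vertex shared by the extra triangles has parents in at most one of them. It therefore comes first in at least $t-1$ of them. As in Lemma 4, at least $t-m-1$ edges are unresolved, whatever the prior. ∎

## 5. Conclusion

We determined how much of a chordal causal graph with few triangles can be guaranteed to be learned from a fixed number of experiments. The guarantee for trees does not extend to this class in the minimax setting. Between the budgets $t^{1/3}$ and $t$, and for large $n$, the loss is asymptotically $\kappa n\sqrt t/m^{3/2}$. Chains of cliques with pendant paths attain this value, and Algorithm 1 shows that no graph is asymptotically worse. In the Bayesian setting, the tree rate survives up to an additive $t$.

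Some cases remain open. We do not determine the leading constant when $m$ is of order $t^{1/3}$ or of order $t$, nor the order of the additive term when $t/2<m<4t$. We also do not know whether $12n/m$ in Theorem 4 can be replaced by the tree value $n/(m+1)$.
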